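# No Norm Gives the Projected Newton Method Generic Order Above $1+\sqrt2$ for the Symmetric Eigenvalue Problem, and Every $p$-Norm with $p\neq2$ Can Make It Fail

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tapia and Whitley proved that Newton's method for an eigenpair of a real symmetric matrix has order $1+\sqrt2$ when each step is followed by a 2-norm normalization. On numerical evidence they conjectured that no other $p$-norm gives superquadratic convergence. In this work we determine what can be gained or lost by changing the norm. For any fixed norm and almost every symmetric matrix, every nonterminating sequence that converges to an eigenpair has q-order exactly $2$ or exactly $1+\sqrt2$. In the second case even the asymptotic constants are those of the 2-norm. For a $p$-norm with $p\ne2$ the order is $2$ for almost every matrix. For $1<p<\infty$, however, the conjecture fails at eigenvectors whose nonzero entries have equal magnitude: under explicit nondegeneracy assumptions the order there is $1+\sqrt2$ or $1+\sqrt p$. Finally, for every $p\in[1,\infty]$ other than $2$ we construct, in a dimension depending on $p$, an open set of symmetric matrices for which a compact region with nonempty interior traps the iterates away from all eigenpairs. We prove that the 2-norm admits no such region.

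## 1 Introduction

Following Peters and Wilkinson (1979), Tapia and Whitley (1987) studied the computation of an eigenpair of a real symmetric $n\times n$ matrix $A$ from the system

$$(A-\lambda I)x=0,\qquad 1-\nu(x)=0, \tag{1}$$

where $\nu$ is a norm. Given $(x,\lambda)$ with $\nu(x)=1$, let $g$ be the gradient of $\nu$ at $x$, or any subgradient if there is no gradient. The Projected Newton Method solves

$$\begin{pmatrix}A-\lambda I&-x\\-g^T&0\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}=-\begin{pmatrix}(A-\lambda I)x\\0\end{pmatrix}$$

and then normalizes $x+\Delta x$. Replacing $\nu$ in (1) by a power of $\nu$ does not change the step. Elimination gives

$$y=(A-\lambda I)^{-1}x,\qquad x_+=\text{a multiple of }y,\qquad \lambda_+=\lambda+\frac{g^Tx}{g^Ty}. \tag{2}$$

We call the step *defined* if $\lambda$ is not an eigenvalue and $g^Ty\neq0$. Only the lines through $x$ and $g$ matter in (2). We therefore regard $x$ as a point of projective space and scale both vectors as convenient. For the $\infty$-norm, (2) is the scheme of Peters and Wilkinson with the largest component selected afresh at each step.

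Tapia and Whitley proved that, for the 2-norm, a nonterminating sequence whose $\lambda$-iterates converge to an eigenvalue has q-order $1+\sqrt2$. They ended with the conjecture that no other $p$-norm is superquadratic. Their work thus raises two questions. Can some norm do better than $1+\sqrt2$? And is speed all that is lost when the 2-norm is given up?

In §2 we answer both. Theorem 1 is a lower bound on the error, valid for every norm and almost every matrix, and it shows that $1+\sqrt2$ is the best generic order. Theorem 2 identifies the eigenvectors at which the conjecture fails. Theorem 3 shows that every $p$-norm other than the 2-norm, including $p=1$ and $p=\infty$, can destroy convergence on an open set of symmetric matrices and starting pairs. In §3 we comment on the limits of these results.

Before turning to the proofs, we mention related work. Cătinaş and Păvăloiu (1999) compared norming functions by the conditioning of the Jacobian, and Tapia, Dennis and Schäfermeyer (2018) interpreted inverse iteration and Rayleigh Quotient Iteration as forms of Newton's method. We know of no earlier resolution of the conjecture. The closest predecessor of Theorem 3 is the result of Batterson and Smillie (1990) that Rayleigh Quotient Iteration fails on open sets of *nonsymmetric* matrices. For symmetric matrices that iteration converges from almost every start (Parlett and Kahan (1969), Batterson and Smillie (1989)). Our examples are symmetric, and the failure is caused by the normalization alone.

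Two of our tools are borrowed. Enlarging a problem by a distant eigenvalue parallels the way attracting cycles of root finders are carried to higher degree by Reinke, Schleicher and Stoll (2023) and by Grabbel, Srkalovic and Schleicher (2026). The argument for $p=2$ uses an expanded measure, in the spirit of Rantzer (2001); Gu (2026) uses volume in logarithmic coordinates to analyze cyclic steepest descent.

## 2 Main results

Throughout, $n\ge2$ and $\|\cdot\|$ is the 2-norm. We write $a_k\sim b_k$ if $a_k/b_k\to1$. A positive sequence $\epsilon_k\to0$ has *order* $\rho$ if $\log\epsilon_{k+1}/\log\epsilon_k\to\rho$. It has *exact q-order* $\rho$ if, more strongly, $\epsilon_{k+1}/\epsilon_k^\rho$ has a finite positive limit. The first lemma converts coupled error recurrences into orders.

**Lemma 1** *Let $\epsilon_k$ and $z_k$ be positive sequences tending to zero, and let $r\ge1$. If*

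$$\log\epsilon_{k+1}=\log z_k+\log\epsilon_k+O(1),\qquad \log z_{k+1}=\log z_k+r\log\epsilon_k+O(k),$$

*then both sequences have order $1+\sqrt r$. If $r=2$ and both remainders are $o(1)$, then $\epsilon_{k+1}\sim\epsilon_k^{1+\sqrt2}$ and $z_{k+1}\sim z_k^{1+\sqrt2}$.*

*Proof.* Put $P_k^\pm=\log z_k\pm\sqrt r\log\epsilon_k$. Then $P^\pm_{k+1}=(1\pm\sqrt r)P_k^\pm+O(k)$. Since $z_k\to0$, the first recurrence gives $(\log\epsilon_k)/k\to-\infty$, and so $P_k^+/k\to-\infty$. Hence $P^+_{k+1}/P^+_k\to1+\sqrt r$. The ratio $m_k=P_k^-/P_k^+$ satisfies

$$m_{k+1}=\Big(\frac{1-\sqrt r}{1+\sqrt r}+o(1)\Big)m_k+o(1),$$

so $m_k\to0$. Thus $\log z_k\sim\sqrt r\log\epsilon_k\sim P_k^+/2$, which proves the first claim. In the second case $P^-_{k+1}=(1-\sqrt2)P^-_k+o(1)$, so $P_k^-\to0$ and $z_k\sim\epsilon_k^{\sqrt2}$. Substitution in the recurrences finishes the proof. □

Call a sequence $(x_k,\lambda_k)$ generated by (2) *admissible* if every step is defined and $\lambda_k$ converges to an eigenvalue $\lambda_*$. When $\lambda_*$ is simple, let $x_*$ be its unit eigenvector. Let $\epsilon_k$ be the tangent of the acute angle between the lines through $x_k$ and $x_*$, and put $\delta_k=\lambda_k-\lambda_*$. Let $d$ be the distance from $\lambda_*$ to the nearest other eigenvalue whose eigenspace is not orthogonal to $x_0$.

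**Theorem 1** *Let $\nu$ be any norm on $\mathbb R^n$. For Lebesgue-almost every symmetric $A$, the eigenvalues are simple, $\nu$ is differentiable at every eigenvector, and every admissible sequence has the following behavior, however the subgradients are chosen.*

*(a) If $\nabla\nu(x_*)$ is not parallel to $x_*$, then $\epsilon_k$ and $|\delta_k|$ have exact q-order $2$.*

*(b) If $\nabla\nu(x_*)$ is parallel to $x_*$, then*

$$\epsilon_{k+1}\sim\epsilon_k^{1+\sqrt2},\qquad |\delta_{k+1}|\sim d^{-\sqrt2}\,|\delta_k|^{1+\sqrt2}.$$

**Remark.** No smoothness is required of $\nu$, and no starting pairs are excluded beyond admissibility. The constants in (b) do not depend on $\nu$, so neither the order nor the constants of the 2-norm can be improved generically.

Call a vector *flat* if its nonzero entries have equal magnitude. For $p\in[1,\infty]$, $p\ne2$, the gradient of the $p$-norm can be parallel to $x$ only if $x$ is flat. There are finitely many flat directions, so (a) applies to almost every matrix. In this sense the conjecture of Tapia and Whitley is true.

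*Proof.* We first derive error recurrences, and then choose the set of matrices.

Suppose that $A$ has simple eigenvalues and that $\lambda_*$ is not the midpoint of two others. If $x_0$ were orthogonal to $x_*$, every $x_k$ would be. For unit vectors $x_k$, the vectors $y$ in (2) would then be bounded. Subgradients of a norm are bounded and satisfy $g^Tx=\nu(x)$, so $|\lambda_{k+1}-\lambda_k|$ would be bounded below, contradicting convergence. We may therefore scale the iterates so that

$$x_k=x_*+e_k,\qquad e_k\perp x_*,\qquad \epsilon_k=\|e_k\|.$$

Here $e_0\ne0$, since otherwise $\lambda_1=\lambda_*$. Let $B$ be the restriction of $A-\lambda_*I$ to $x_*^\perp$, and let $g_k$ be any nonzero multiple of the subgradient used at step $k$. In (2) we have $x_{k+1}=-\delta_ky$, and therefore

$$e_{k+1}=-\delta_k(B-\delta_kI)^{-1}e_k,\qquad \delta_{k+1}=-\delta_k\,\frac{g_k^T(e_k-e_{k+1})}{g_k^Tx_{k+1}}. \tag{3}$$

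Let $u_j$ be the unit eigenvectors of $B$ and $b_j$ its eigenvalues. The numbers $|b_j|$ are distinct. At step $k$, the ratio of the components of $e_k$ along $u_j$ and $u_i$ is multiplied by $(b_i-\delta_k)/(b_j-\delta_k)$, which tends to $b_i/b_j$. Hence $e_k/\epsilon_k$ approaches $\pm u$, where $u$ is the eigenvector with $|b_j|=d$, and

$$\epsilon_{k+1}\sim|\delta_k|\epsilon_k/d. \tag{4}$$

In particular $\epsilon_k\to0$.

We now use the theorem of Alexandrov (1939), in the form given by Mignot (1976). It states that a finite convex function $f$ on $\mathbb R^n$ has, at almost every $x$, a gradient and a matrix $H$ such that every subgradient at $x+h$ equals $\nabla f(x)+Hh+o(\|h\|)$, uniformly in the choice of subgradient. Put

$$\Gamma(x)=\|x\|^2\,\partial\nu(x)/\nu(x).$$

At almost every $x$, then, $\Gamma(x)$ is a single vector and

$$\Gamma(x+h)=\Gamma(x)+Th+o(\|h\|) \tag{5}$$

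for some matrix $T$. Let $E$ be the set on which $\Gamma(x)=x$. If (5) holds at a Lebesgue density point $x\in E$, then $(T-I)h=o(\|h\|)$ whenever $x+h\in E$, and this forces $T=I$. Call $x$ *regular* if (5) holds and either $x\notin E$ or $T=I$. Almost every $x$ is regular, and by homogeneity so is almost every unit vector.

Write $A=Q\Lambda Q^T$. Lebesgue measure on symmetric matrices has the same null sets as the law in which $Q$ is Haar distributed and $\Lambda$ independently has a positive density. Each column of $Q$ is uniform on the sphere. Given one column, any other is uniform on the sphere orthogonal to it. Thus almost every $A$ has the following three properties.

1. Its eigenvalues are simple, and none is the midpoint of two others.
2. Every eigenvector is regular.
3. For each unit eigenvector $x_*$, the vector $w=\Gamma(x_*)-x_*$, which lies in $x_*^\perp$, is either zero or orthogonal to none of the other eigenvectors.

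Fix such an $A$, and scale $g_k$ so that $g_k\in\Gamma(x_k)$. Then $g_k^Tx_{k+1}\to1$.

In case (a), $w\neq0$. Put $\omega=|w^Tu|>0$. From (3) and (4),

$$|\delta_{k+1}|\sim\omega|\delta_k|\epsilon_k\sim\omega d\,\epsilon_{k+1}.$$

Hence $\epsilon_{k+1}\sim\omega\epsilon_k^2$ and $|\delta_{k+1}|\sim\delta_k^2/d$.

In case (b), regularity gives $g_k=x_*+e_k+o(\epsilon_k)$. Since $e_k-e_{k+1}\perp x_*$ and $\epsilon_{k+1}=o(\epsilon_k)$, equation (3) yields $|\delta_{k+1}|\sim|\delta_k|\epsilon_k^2$. Together with (4), this allows us to apply the second part of Lemma 1 with $z_k=|\delta_k|/d$. □

The restriction to almost every matrix is necessary, as the next theorem shows.

**Theorem 2** *Let $\nu$ be the $p$-norm, where $1<p<\infty$ and $p\ne2$, and let $A$ be symmetric with simple eigenvalues. Consider an admissible sequence for which $\lambda_*$ is not the midpoint of two other eigenvalues and $x_0$ is orthogonal to no eigenvector. Let $s$ be the number of nonzero entries of $x_*$. Then $\epsilon_k$ and $|\delta_k|$ have order $1+\sqrt r$, where*

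$$r=\begin{cases}1&\text{if $x_*$ is not flat,}\\ 2&\text{if $x_*$ is flat and $s=n$,}\\ \min(p,2)&\text{if $x_*$ is flat and $1<s<n$,}\\ p&\text{if $s=1$.}\end{cases}$$

**Remark.** Under these assumptions, convergence is superquadratic exactly at flat eigenvectors. These include the vector of ones, which is an eigenvector of every symmetric matrix with constant row sums.

For the last case, take $A=\operatorname{diag}(0,1)$, and write $x=(1,t)^T$ and $z=\lambda/(1-\lambda)$. Then (2) becomes

$$t_+=-zt,\qquad z_+=-z|t|^p.$$

Every start with $0<|t|,|z|<1$ is admissible. Its order is $1+\sqrt p$, which exceeds $3$ when $p>4$.

*Proof.* Equations (3) and (4) remain valid. We take $g_k=g(x_k)$, where

$$g(x)_i=\operatorname{sign}(x_i)|x_i|^{p-1}/\|x_*\|_p^p.$$

Then $g_k^Tx_{k+1}\to1$, and $g(x_*)=x_*$ exactly when $x_*$ is flat. By (3) and (4), both $\epsilon_k$ and $\delta_k$ tend to zero faster than any geometric sequence.

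For every nonzero linear map $L$ on $x_*^\perp$ we have, for large $k$,

$$\log\|Le_k\|=\log\epsilon_k+O(k). \tag{6}$$

Indeed, among the $u_j$ with $Lu_j\ne0$, the one with smallest $|b_j|$ eventually dominates $Le_k$. The ratio of its coefficient to $\epsilon_k$ changes at each step by a factor bounded above and away from zero.

By (3), (4) and Lemma 1, it suffices to prove that

$$\log|g_k^T(e_k-e_{k+1})|=r\log\epsilon_k+O(k). \tag{7}$$

If $x_*$ is not flat, then $w=g(x_*)-x_*$ is a nonzero vector in $x_*^\perp$, and

$$g_k^T(e_k-e_{k+1})=w^Te_k+O(\epsilon_k^{\min(p,2)})+O(|\delta_k|\epsilon_k).$$

By (6) the first term dominates, and (7) holds with $r=1$.

If $x_*$ is flat, then $g_k^T(e_k-e_{k+1})=(g(x_k)-g(x_*))^T(e_k-e_{k+1})$. Split $e\in x_*^\perp$ into its part $e'$ on the support of $x_*$ and its remaining part $e''$. The map $e\mapsto e'$ is zero exactly when $s=1$, and $e\mapsto e''$ is zero exactly when $s=n$. Working entry by entry, we see that $(g(x_k)-g(x_*))^Te_k$ lies between two positive constant multiples of $\|e_k'\|^2+\|e''_k\|^p$. By (6), its logarithm is $r\log\epsilon_k+O(k)$. The remaining term satisfies

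$$|(g(x_k)-g(x_*))^Te_{k+1}|=O\big(\|e_k'\|\,\|e'_{k+1}\|+\|e''_k\|^{p-1}\|e''_{k+1}\|\big)=O(|\delta_k|\epsilon_k^r),$$

and so is negligible. This proves (7). □

We turn to global behavior. Iteration (2) also makes sense for nonsymmetric matrices, and it is covariant under a linear change of variables applied to both the matrix and the norm.

A *trap* is a nonempty compact set $K$ of pairs $(x,\lambda)$ such that, at every point of $K$ and for every subgradient, the step is defined and lands in the interior of $K$. A sequence started in a trap stays there, and its $\lambda$-iterates remain a fixed distance from the spectrum. An *attracting cycle* is a periodic orbit near which the step is continuously differentiable, and whose return map has a derivative of spectral radius less than one. Such a cycle lies in the interior of a trap, and it persists under $C^1$-small changes of the step.

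We shall use the following stability property.

**(S)** A trap remains a trap if the matrix is changed slightly and the norm is changed uniformly slightly on the unit sphere.

To see this, let $\nu_j\to\nu$ uniformly on the sphere, let $x_j\to x$, and let $g_j\in\partial\nu_j(x_j)$. Then the $g_j$ are bounded, and by the subgradient inequality their limit points lie in $\partial\nu(x)$. Property (S) follows by compactness.

The next lemma supplies small examples that have real spectrum but need not be symmetric.

**Lemma 2** *Let $1<p<\infty$ and $p\neq2$. There is a real matrix $M$ with distinct real eigenvalues for which the $p$-norm iteration has an attracting cycle whose vectors have no zero entries. The matrix is $2\times2$ if $p>2$ and $3\times3$ if $p<2$.*

*Proof.* We prescribe the cycle and let it determine the matrix. Let $x_0,\dots,x_{m-1}$ be a basis of $\mathbb R^m$, let $\nu$ be a norm that is $C^2$ near each $x_k$, and let $\lambda_0,\dots,\lambda_{m-1}$ be distinct. Subscripts on these data are taken modulo $m$. Put

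$$g_k=\frac{\nabla\nu(x_k)}{\nu(x_k)},\qquad H_k=\frac{\nabla^2\nu(x_k)}{\nu(x_k)},\qquad c_k=g_k^Tx_{k+1},\qquad D_k=\lambda_{k+1}-\lambda_k,$$

and assume that $c_k\ne0$. Note that $g_k^Tx_k=1$ and $H_kx_k=0$. Define $M$ by

$$(M-\lambda_kI)x_{k+1}=D_kc_k\,x_k. \tag{8}$$

Its characteristic polynomial is $\prod_k(t-\lambda_k)-\prod_kD_kc_k$, so no $\lambda_k$ is an eigenvalue. By (2), the pairs $(x_k,\lambda_k)$ form a cycle.

Write $R_k=(M-\lambda_kI)^{-1}$. We differentiate (2), scaling $y$ by the constant $D_kc_k$. A perturbation $(\zeta,\ell)$ of $(x_k,\lambda_k)$ is carried to $(\eta,\ell_+)$, where

$$\eta=R_k(D_kc_k\zeta+\ell x_{k+1}),\qquad \ell_+=\ell+D_k\Big[g_k^T\zeta-\frac{g_k^T\eta+x_{k+1}^TH_k\zeta}{c_k}\Big]. \tag{9}$$

Here $\zeta$ matters only modulo $x_k$, and $\eta$ only modulo $x_{k+1}$.

*The case $p>2$.* Take $m=2$. Write the perturbation at step $k$ as $\zeta=\alpha_kx_{k+1}$, and put $U_k=D_kc_k\alpha_k$. From (8),

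$$R_kx_{k+1}=\frac{x_k-x_{k+1}/c_k}{D_{k+1}c_{k+1}},$$

so $g_k^T\eta=0$. Equation (9) becomes $U_{k+1}=U_k+\ell_k$ and $\ell_{k+1}=U_{k+1}-\tau_kU_k$, where $\tau_k=x_{k+1}^TH_kx_{k+1}/c_k^2$. Thus

$$U_{k+2}=2U_{k+1}-\tau_kU_k.$$

The derivative of the return map has trace $4-\tau_0-\tau_1$ and determinant $\tau_0\tau_1\ge0$. The eigenvalues of $M$ are real and distinct when $c_0c_1<1/4$. In our examples $c_0c_1>0$. With $\omega=1/(c_0c_1)-1$, it therefore suffices to achieve

$$\omega>3,\qquad \tau_0\tau_1<1,\qquad |4-\tau_0-\tau_1|<1+\tau_0\tau_1. \tag{10}$$

Let $q=p-1$, and take $x_0=(1,a)^T$ and $x_1=(1,b)^T$ with $0<a<b$. For the $p$-norm,

$$H_k=q\big[\operatorname{diag}(|x_k|^{p-2})/\|x_k\|_p^p-g_kg_k^T\big],$$

and we find

$$\tau_0=\frac{qa^{q-1}(b-a)^2}{(1+a^qb)^2},\qquad \tau_1=\frac{qb^{q-1}(b-a)^2}{(1+b^qa)^2},\qquad \omega=\frac{(b-a)(b^q-a^q)}{(1+a^qb)(1+b^qa)}.$$

If $q>3$, put $a=\tfrac12\sqrt q\,b^{-(q-1)/2}$ and let $b\to\infty$. Then $\tau_1\to4$, $\tau_0=O(b^{2-(q-1)^2/2})\to0$, and $\omega\to\infty$. So (10) holds for large $b$.

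If $1<q\le3$, put $b/a=e^{2l}$, $(ab)^{p/2}=e^\phi$, $\theta=(q-1)l$ and $C=\cosh\theta$. The formulas above become

$$\omega=\frac{2\sinh l\,\sinh ql}{C+\cosh\phi},\qquad \sqrt{\tau_0\tau_1}=\frac{2q\sinh^2l}{C+\cosh\phi},\qquad \frac{\tau_0+\tau_1}{\sqrt{\tau_0\tau_1}}=2C-\frac{2\sinh^2\theta}{C+\cosh\phi}. \tag{11}$$

The quotient

$$\frac{\sinh ql}{\sinh l}=C+\sinh\theta\coth l$$

increases from $q$ to $\infty$ as $l$ runs over $(0,\infty)$. Choose $l$ so that it equals $3q$. Then $\sinh^2\theta/\sinh^2l=(3q-C)^2-(C^2-1)$, and hence

$$\Sigma:=2C-\frac{\sinh^2\theta}{q\sinh^2l}=8C-9q-\frac1q.$$

We claim that $2<\Sigma<6$. Assume this for the moment. The inequality $\Sigma>2$ is equivalent to $2q\sinh^2l>C+1$. Hence there is $\phi>0$ with $C+\cosh\phi=2q\sinh^2l$. For this choice, (11) gives $\omega=3$, $\tau_0\tau_1=1$ and $\tau_0+\tau_1=\Sigma$. Now increase $l$ slightly, which makes $\omega/\sqrt{\tau_0\tau_1}>3$, and adjust $\phi$ to keep $\omega\sqrt{\tau_0\tau_1}=3$. The first two inequalities of (10) then hold. The third holds by continuity, because $|4-\Sigma|<2$.

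To prove the claim, define $\theta_\pm>0$ by

$$\cosh\theta_\pm=C_\pm=(9q+1/q+4\pm2)/8.$$

Put $\Phi(\theta)=\cosh\theta+f(q-1)$, where $f(t)=\sinh\theta\coth(\theta/t)$. Since $\Phi$ is the increasing quotient above, we must show that $\Phi(\theta_-)<3q<\Phi(\theta_+)$.

For fixed $\theta$, the function $f$ is increasing and convex, because

$$f'(t)=\frac{\sinh\theta}{\theta}\Big(\frac{\theta/t}{\sinh(\theta/t)}\Big)^2$$

is positive and increasing. Also $f(1)=\cosh\theta$ and $f(2)=\cosh\theta+1$. Therefore

$$\Phi(\theta_-)\le2C_-+\max(0,q-2)<3q.$$

The last inequality reduces to $2+1/q<3q$ when $q\le2$, and to $q+1/q<6$ when $q\ge2$.

At $\theta=\theta_+$, the tangents to $f$ at $1$ and at $2$ give, respectively,

$$\Phi-3q\ge\frac1{4q}+(q-2)\Big(\frac{\theta}{\sinh\theta}-\frac34\Big),$$

$$\Phi-3q\ge\frac14+\frac1{4q}-(3-q)\Big(\frac\theta2\coth\frac\theta2-\frac34\Big).$$

There are three ranges to check.

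- If $1<q\le2$, then $C_+\ge2$. So $\theta>1$ and $\theta/\sinh\theta<6/7$, and the first bound exceeds $1/8-3/28>0$.
- If $2\le q\le5/2$, then $C_+<3.62<\cosh2$. So $\theta/\sinh\theta>0.55$, and the first bound is positive, since $1/(4q)\ge0.1$.
- If $5/2\le q\le3$, then $C_+\le25/6<\cosh2.2$. So $\frac\theta2\coth\frac\theta2\le1+\theta^2/12<17/12$, and the second bound exceeds $\frac13-\frac12\cdot\frac23=0$.

This proves the claim and completes the case $p>2$.

*The case $p<2$.* Here the $p$-norm has unbounded curvature near the coordinate planes. We use this curvature as a feedback, as in deadbeat control, to make the derivative of the return map nearly nilpotent.

Take $m=3$, the standard basis $x_0,x_1,x_2$, and $(\lambda_0,\lambda_1,\lambda_2)=(0,7,-1)$. Thus $(D_0,D_1,D_2)=(7,-8,1)$. Write the perturbation at step $k$ as $\zeta=\alpha_kx_{k+1}+\beta_kx_{k+2}$. We first analyze (8) and (9) for the limiting data

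$$g_k=\sigma:=(1,1,1)^T,\qquad x_{k+1}^TH_k\zeta=S_k\beta_k, \tag{12}$$

with constants $S_k$ to be chosen. Afterwards we approximate these data by a norm.

Under (12), $c_k=1$, and the characteristic polynomial of $M$ is $t(t-7)(t+1)+56$. It is positive at $0$ and negative at $4$, so it has three distinct real roots. From (8),

$$R_kx_{k+2}=\frac{x_k}{D_{k+2}}+\frac{x_{k+1}}{D_k},\qquad R_kx_{k+1}=\frac{x_{k+2}-D_kR_kx_{k+2}}{D_{k+1}}.$$

Substitution in (9) gives

$$\alpha_{k+1}=\frac{D_k\alpha_k+\ell_k}{D_{k+1}},\qquad \beta_{k+1}=\frac{D_k(\beta_k-\alpha_{k+1})}{D_{k+2}},\qquad \sigma^T\eta=\beta_k+\beta_{k+1}.$$

In the variables $U_k=D_k\alpha_k$ and $V_k=D_kD_{k+1}\beta_k$, we have $\ell_k=U_{k+1}-U_k$, and (9) becomes

$$V_{k+1}=V_k-D_kU_{k+1},\qquad U_{k+2}=2U_{k+1}-\frac{D_kV_{k+1}}{D_{k+1}D_{k+2}}-\frac{S_kV_k}{D_{k+1}}.$$

Choose $S_0=0$, $S_1=-1/4$ and $S_2=22401/1120$. Then, successively,

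$$U_2=2U_1+\tfrac78V_1,\qquad V_2=V_1+8U_2=16U_1+8V_1,$$

$$U_3=2U_2+\tfrac87V_2+\tfrac14V_1=\tfrac{39}{28}V_2,\qquad V_3=-\tfrac{11}{28}V_2,$$

$$U_4=2U_3+\tfrac1{56}V_3-\tfrac17S_2V_2=\tfrac15V_3,\qquad V_4=V_3-7U_4=-2U_4.$$

Hence $V_5=16U_4+8V_4=0$, and so $U_6=V_6=U_7=0$. The square of the derivative of the return map is zero.

Now let $\varepsilon,\tau>0$. For $k=1,2$ define $f_k\in\mathbb R^3$ by

$$f_k^Tx_k=\tau,\qquad f_k^Tx_{k+1}=\varepsilon,\qquad f_k^Tx_{k+2}=S_k/\varepsilon,$$

and put

$$\nu(x)^p=|\sigma^Tx|^p+\frac{\tau^{2-p}}{p-1}\big(|f_1^Tx|^p+|f_2^Tx|^p\big).$$

At $\tau=0$, the determinant of $\sigma,f_1,f_2$ is $S_1S_2/\varepsilon^2-S_2+\varepsilon^2$, which is nonzero for small $\varepsilon$. For small $\varepsilon$ and then small $\tau$, therefore, $\nu(x)=\|Fx\|_p$ with $F$ a nonsingular $3\times3$ matrix. No $Fx_k$ has a zero entry.

Fix $\varepsilon$ and let $\tau\to0$. Since $p<2$, we have $g_k\to\sigma$ for all $k$, $H_0\to0$, and $H_k-f_kf_k^T\to0$ for $k=1,2$. For $k=1,2$ it follows that

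$$x_{k+1}^TH_k\zeta\to\varepsilon^2\alpha_k+S_k\beta_k.$$

Equations (8) and (9) depend continuously on $g_k$ and $H_kx_{k+1}$. So if first $\varepsilon$ and then $\tau$ are small enough, $M$ has distinct real eigenvalues and the cycle is attracting. The change of variables $x\mapsto Fx$ turns $\nu$ into the $p$-norm. □

We can now state the global result.

**Theorem 3** *Let $1\le p\le\infty$.*

*(a) If $p\ne2$, there are a dimension $n$ and a nonempty open set of symmetric $n\times n$ matrices for which the $p$-norm iteration has a common trap. If also $1<p<\infty$, these matrices can be chosen to have attracting cycles.*

*(b) If $p=2$, no symmetric matrix has a trap. In particular, none has an attracting cycle.*

**Remark.** Eigenpairs do not count as cycles here, since the step is not defined at them. The failure in (a) survives small perturbations of the matrix and of the starting pair. For $p=1$ and $p=\infty$ it occurs however ties are broken.

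*Proof.* Part (a) has three steps. We find a small example, embed its norm so that the matrix becomes symmetric, and extend the trap to the whole space.

For the first step, we need an $m\times m$ matrix $M$ with distinct real eigenvalues, an injective matrix $F$, and a trap $K$ for $M$ and the norm $\|Fz\|_p$. If $1<p<\infty$, Lemma 2 provides these with $F=I$, and with an attracting cycle inside $K$.

If $p=1$ or $p=\infty$, start with the $2\times2$ example of Lemma 2 for the 5-norm. By (S), its trap survives when that norm is replaced by a sufficiently close norm with polygonal unit ball. Such a norm has the form $\|Fz\|_\infty$, where the rows of $F$ are the vertices of the dual polygon. It also has the form $\|Fz\|_1$ for another $F$, because the dual polygon is centrally symmetric and hence a sum of segments. This completes the first step.

For the second step, write $M=X\Lambda X^{-1}$ with $X$ real. Then $W=X^{-T}X^{-1}$ is positive definite, and $WM$ is symmetric. After multiplying $W$ by a large constant, we can write

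$$W=F^TF+L^TL$$

with $L$ nonsingular. When there is a cycle, we multiply $L$ on the left by a suitable orthogonal matrix, so that $Lz$ has no zero entry at any vector $z$ of the cycle.

Define a tall matrix $G$ as follows.

- If $p>2$, stack one copy of $F$ and $N$ copies of $N^{-1/2}L$.
- If $p<2$, stack $N$ copies of $N^{-1/2}F$ and one copy of $L$.

In both cases $G^TG=W$. For finite $p$, the quantity $\|Gz\|_p^p$ is a constant multiple of

$$\|Fz\|_p^p+N^{-|p-2|/2}\|Lz\|_p^p.$$

For $p=\infty$ we have $\|Gz\|_\infty=\|Fz\|_\infty$ once $N$ is large. Thus, up to a scale factor, $\|Gz\|_p$ tends to $\|Fz\|_p$ uniformly on the sphere as $N\to\infty$. When $1<p<\infty$, it does so in $C^2$ near the cycle. Fix $N$ so large that $K$ is a trap for $M$ and the norm $\|Gz\|_p$, and that the attracting cycle, if any, persists inside $K$ with $Gz$ having no zero entries along it.

Let $n$ be the number of rows of $G$, and let $P$ be the orthogonal projector onto the complement of the range of $G$. Put

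$$A=GMW^{-1}G^T+\mu P.$$

Since $MW^{-1}=W^{-1}(WM)W^{-1}$ is symmetric, so is $A$. Moreover $AG=GM$.

For the third step, write $x=Gz+u$ with $\|z\|=1$ and $u=Pu$. Then

$$(A-\lambda I)^{-1}x=G(M-\lambda I)^{-1}z+\frac u{\mu-\lambda}.$$

Choose $\mu$ so large that $|\mu-\lambda|\,\|(M-\lambda I)^{-1}z\|\ge2$ on $K$. In these coordinates, one step at least halves $\|u\|$.

We claim that for small $\beta>0$,

$$K'=\{(Gz+u,\lambda):(z,\lambda)\in K,\ \|z\|=1,\ u=Pu,\ \|u\|\le\beta\}$$

is a trap for $A$. Suppose that $u\to0$ while $(z,\lambda)$ converges in $K$. Any limit $g$ of subgradients of the $p$-norm at $Gz+u$ is a subgradient at the limiting point $Gz$. Hence $G^Tg$ is a subgradient of $\|G\,\cdot\|_p$ at $z$. The limiting step is therefore a step of the iteration for $M$, so it is defined and lands in the interior of $K$. The claim follows by compactness. By (S), $K'$ is also a trap for every matrix near $A$.

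If $1<p<\infty$, the cycle for $M$ lifts to a cycle for $A$ with $u=0$. The $p$-norm is $C^2$ near it. The derivative of its return map is block triangular: one diagonal block is that of the cycle for $M$, and the other is a contraction in $u$. So the lifted cycle is attracting, and it persists for nearby matrices. This proves (a).

For (b), we may take $A$ diagonal. Suppose that $K$ is a trap. No pair in $K$ has $x$ an eigenvector, for then $\lambda_+$ would be an eigenvalue. Take $x$ and $x_+$ to be unit vectors, and put

$$\rho=x_+^TAx_+,\qquad r=\|(A-\rho I)x_+\|>0.$$

By (2), $x^T(A-\lambda_+I)x_+=0$. Since $x$ is parallel to $(A-\lambda I)x_+$, this says that

$$(\lambda-\rho)(\lambda_+-\rho)=-r^2. \tag{13}$$

Thus $(x_+,\lambda_+)$ determines $\lambda$, and then $x$. The step is injective on $K$.

On each orthant use the coordinates $\lambda$ and $\xi_i=\log|x_i/x_n|$ for $i<n$. The step is the composition of two maps. The first, $(\xi,\lambda)\mapsto(\xi_+,\lambda)$, is a shear with Jacobian one. The second, $(\xi_+,\lambda)\mapsto(\xi_+,\lambda_+)$, has Jacobian $r^2/(\lambda-\rho)^2$ by (13). Again by (13),

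$$\frac{r^2}{(\lambda-\rho)^2}=\frac{r^2+(\lambda_+-\rho)^2}{r^2+(\lambda-\rho)^2}=\frac{\|(A-\lambda_+I)x_+\|^2}{\|(A-\lambda I)x_+\|^2}.$$

Consequently the step multiplies the measure $d\xi\,d\lambda/\|(A-\lambda I)x\|^2$ locally by

$$J(x,\lambda)=\|(A-\lambda I)x\|^2\,\|(A-\lambda I)^{-1}x\|^2.$$

By the Cauchy–Schwarz inequality, $J\ge1$, with equality only if $x$ is an eigenvector of $(A-\lambda I)^2$. In that case $x$ has components in exactly two eigenspaces of $A$, and $\lambda$ is the midpoint of their eigenvalues. Then $x_+$ has components in the same two eigenspaces and $\lambda_+\neq\lambda$, so $J(x_+,\lambda_+)>1$. By compactness, there is $c>0$ such that

$$J(x,\lambda)\,J(x_+,\lambda_+)\ge1+c\quad\text{on }K.$$

Take a small coordinate box inside $K$. The measure of its $k$th image grows exponentially in $k$. On the other hand, $\lambda$ is bounded and stays away from the spectrum on $K$. So the density of the measure is bounded, and each step changes $\xi$ by a bounded amount. The measure of the $k$th image is therefore $O(k^{n-1})$. This contradiction proves (b). □

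## 3 Conclusion

The order $1+\sqrt2$ found by Tapia and Whitley is the most that any fixed norm can deliver outside a null set of symmetric matrices. Their conjecture about other $p$-norms holds generically, and under the assumptions of Theorem 2 the exceptions are exactly the flat eigenvectors. Theorem 3 gives a reason to prefer the 2-norm that is independent of speed: it is the only $p$-norm for which no symmetric matrix has a trap.

These results have limits. We have not estimated the dimension in Theorem 3(a), and in our construction it depends on $p$. That theorem treats the $\infty$-norm with the largest component reselected at each step, and makes no claim when the component is fixed in advance. Part (b) excludes traps but does not itself assert convergence. Theorem 2 leaves aside multiple eigenvalues, and eigenvalues midway between two others, where the dominant terms in (6) can cancel.
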